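\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Optimal rates for intensity estimation along a rough Gaussian covariate when an independent covariate is omitted}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel methods based on a covariate replace a spatial point pattern by the covariate values at its events. For a Poisson process this loses nothing when the intensity is a function of that covariate. We determine what is lost when a second covariate has been left out. The setting is the second simulation model of Borrajo, Gonz\'alez-Manteiga and Mart\'inez-Miranda (2017): the log-intensity is linear in two independent Gaussian fields with exponential covariance, and only one field is observed. The target is the intensity of the covariate values. The risk is the integrated squared error on a fixed interval, averaged over the pattern and the fields, and the expected number of events is proportional to $m$. With a symmetric, compactly supported kernel of bounded variation, their estimator cannot improve on $m^{-3/4}$, even with the best small bandwidth for the sample. Among all estimators that use the covariate map and its values at the events, the optimal rate is $m^{-7/9}$, so none reaches the usual $m^{-4/5}$. If the event locations are also used, the optimal rate is $m^{-5/6}$. Both optimal rates are exact up to constants, and we obtain their analogues for all roughness indices in $(0,1)$.
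\end{abstract}

\section{Introduction}
Spatial point patterns, such as the positions of trees, disease cases or wildfires, often come with maps of environmental variables. A basic summary of these data is the curve that gives the average intensity of events at each level of one variable.

Kernel smoothing of the event locations goes back to \cite{Diggle}. \cite{Guan} and \cite{Baddeley} smoothed the covariate values instead, under the model $\lambda(u)=\rho(Z(u))$, where $\lambda$ is the intensity and $Z$ the covariate. \cite{BGM} developed the infill theory of a reweighted estimator of this kind. Their expansion of the mean integrated squared error gives the rate $m^{-4/5}$ for $m$ expected events, and they derive rule-of-thumb and bootstrap bandwidths from it.

Later work has established rates for Bayesian procedures \citep{GKR,DG}, random forests \citep{BL} and neural networks \citep{YT}. These results concern intensities that are functions of the covariates supplied to the method. For one covariate and a function $\rho$ with $s$ derivatives, the benchmark for the squared error is then the classical $m^{-2s/(2s+1)}$. Work on spatial confounding, such as \cite{Huang}, does allow an unobserved spatial term, but aims at the covariate effect with that term removed.

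A single covariate seldom explains a whole pattern. \cite{BGM} examine this situation numerically. In their Model 2 the intensity is proportional to $\exp\{4Z(u)+4e(u)\}$, where $Z$ and $e$ are independent Gaussian fields and the estimator is given only $Z$. Their theorems do not cover this model. Nevertheless, the covariate values at the events still form a Poisson process on the line, and its intensity $f$ is still what their estimator estimates. We ask how well $f$ can be estimated. We know of no earlier optimal rates for this problem.

The answer depends on what the estimator may use. In Model 2, bandwidth selection cannot take the kernel estimator beyond $m^{-3/4}$. Other functions of the covariate values and the map reach $m^{-7/9}$ and no further. With the event locations the optimal rate is $m^{-5/6}$. Thus the locations improve the rate by a power of $m$, although the target is the intensity of a process that is observed in full without them.

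Section 2 recalls the estimator and defines the target. Section 3 gives the assumptions and the bound for the kernel estimator. Sections 4 and 5 give the optimal rates without and with the locations. Section 6 returns to Model 2, and Section 7 concludes. The proofs are in the appendices.

\section{Kernel intensity estimation with an omitted covariate}
Let $X_1,\ldots,X_N$ be a Poisson process on $W=[0,1]^2$ with intensity $m\lambda$, where $m\ge1$ is known. Let $Z:W\to\R$ be a known covariate and put $Z_i=Z(X_i)$. For a function $a$ on $W$, denote by $Ta$ the density of the image of $a(u)\,du$ under $Z$, so that
\[
\int_\R\psi(z)\,Ta(z)\,dz=\int_W\psi(Z(u))\,a(u)\,du
\]
for bounded $\psi$. These densities exist under the conditions of Section 3. Define
\[
g=T1,\qquad f=T\lambda,\qquad \bar\rho=f/g .
\]
The transformed process $Z_1,\ldots,Z_N$ is Poisson with intensity $mf$. The number $\bar\rho(z)$ is the average of $\lambda$ over the level set $\{Z=z\}$, and $\bar\rho\circ Z$ is the best $L^2(W)$ approximation to $\lambda$ by a function of $Z$. If $\lambda=\rho\circ Z$, then $\bar\rho=\rho$ and the transformed process is sufficient.

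The estimator of \cite{Baddeley} and \cite{BGM} is
\begin{equation}\label{eq:kernel}
\hat f_h(z)=\frac{g(z)}{m}\sum_{i=1}^N\frac{K_h(z-Z_i)}{g(Z_i)},\qquad K_h=h^{-1}K(\cdot/h).
\end{equation}
The latter authors divide by $N$ to estimate a probability density. We divide by $m$, so that $m\hat f_h/g$ is the intensity estimator used in their simulations. We fix $I=[-1,1]$ and measure the error of any estimator by
\[
\mathrm{MISE}(\hat f)=E\int_I|\hat f(z)-f(z)|^2\,dz .
\]

\section{A framework with rough covariates and the limit of kernel estimation}
A \emph{Gaussian field of index} $\alpha\in(0,1)$ is a centred stationary Gaussian field on $\R^2$, with continuous paths, whose spectral density lies between two positive multiples of $(1+|k|)^{-2-2\alpha}$. Mat\'ern fields of smoothness $\alpha$ are examples. The exponential covariance has index $1/2$.

The first two conditions below are in force throughout. The third is used for upper bounds and the fourth for lower bounds.
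\begin{itemize}
\item[(A.1)] $Z$ is a Gaussian field of index $\alpha\in(0,1)$, observed on all of $W$.
\item[(A.2)] $\lambda(u)=\Lambda(u,Z(u))$, where $\Lambda:W\times\R\to[0,\infty)$ is continuous, possibly random, and independent of $Z$. The process is Poisson given $(Z,\Lambda)$.
\item[(A.3)] For an integer $s\ge2$ and constants $\beta\in(0,1)$ and $B$, the derivatives $\partial_z^j\Lambda$, $0\le j\le s$, are continuous and satisfy
\[
E\sup_{u\in W,\,|z|\le3}|\partial_z^j\Lambda(u,z)|^2\le B,\qquad
\sup_{|z|\le3}E|\partial_z^j\Lambda(u,z)-\partial_z^j\Lambda(v,z)|^2\le B|u-v|^{2\beta}.
\]
\item[(A.4)] $\Lambda(u,z)=\rho(z)e^{Y(u)}$, where $\rho$ is a fixed positive $C^\infty$ function and $Y$ is an unobserved Gaussian field of index $\beta\in(0,1)$.
\end{itemize}
Condition (A.3) allows interactions between $Z$ and omitted variables, and it also covers $\lambda=\rho\circ Z$ with $\rho\in C^s$. Since $\sup_W|Y|$ has all exponential moments, (A.4) implies (A.3) for every $s$, with a suitable $B$. Probabilities and expectations, including the MISE, are taken over $Z$, $\Lambda$ and the pattern.

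Our rates have the form $m^{-1+1/p}$, where $p$ is one of
\[
p_K=\frac2\alpha,\qquad p_V=\frac2\alpha+\beta,\qquad p_L=\frac2\alpha+\frac{2\beta}{\alpha}.
\]
The subscripts stand for kernel, values and locations, and $p_K<p_V<p_L$.

The weights in \eqref{eq:kernel} are unstable where $g$ is small. To keep that effect out of the first result, we count the error only on
\[
I_\delta=\{z\in I:\ g\ge\delta\text{ on }[z-\delta,z+\delta]\},
\]
and write $\mathrm{ISE}_\delta(h)=\int_{I_\delta}(\hat f_h-f)^2$.

\begin{theorem}\label{th:K}
Assume (A.1), (A.2) and (A.4). Let $K$ be symmetric, of bounded variation and supported in $[-1,1]$, with $\int K=1$. For every sufficiently small $\delta>0$ there is $c>0$ such that, for all large $m$,
\[
\PP\Big(\inf_{0<h\le\delta}\mathrm{ISE}_\delta(h)\ge c\,m^{-1+1/p_K}\Big)\ge c .
\]
For $\alpha=1/2$ this order is attained: $\mathrm{ISE}_\delta(m^{-1/4})=O_P(m^{-3/4})$.
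\end{theorem}

The infimum is inside the probability, so the bound applies to every data-driven bandwidth in $(0,\delta]$. Kernels of higher order are included.

\section{Estimation from the transformed process}
Call an estimator \emph{value-based} if it is a function of $Z_1,\ldots,Z_N$ and the map $(Z(u))_{u\in W}$. Examples are \eqref{eq:kernel} and the ratio estimator of \cite{Guan}, with any kernel and any bandwidth computed from these data.

Multiplication by $g$ in \eqref{eq:kernel} restores the fine structure of $f$ when $\lambda=\rho\circ Z$. With an omitted covariate, each part $Q$ of the window contributes its own fine structure $T1_Q$, with an unknown weight. The functions $T1_Q$ are known, so the weights can be fitted.

Fix a smooth $\chi:\R\to[0,1]$ that equals one on $[-3/2,3/2]$ and is supported in $[-2,2]$. Let $P_D$ be the orthogonal projection of $L^2(\R)$ onto the functions with frequencies in $[-D,D]$, and put $P_D^\perp=1-P_D$. We estimate $P_D(\chi f)$ by
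\[
\hat f^{\rm low}_D(z)=\frac1m\sum_{i=1}^N\chi(Z_i)\frac{\sin D(z-Z_i)}{\pi(z-Z_i)} .
\]
Let $D=4^n$ be the largest power of $4$ not exceeding $m^{1/p_V}$. Let $S$ be the linear span of the functions
\[
\chi(z)\,e^{ijz}\,T1_Q(z),\qquad Q\subset W\text{ a dyadic square of side }2^{-k},\quad 0\le k\le n,\quad |j|\le2^{n-k},
\]
with $j$ an integer. This is a sparse grid in the sense of \cite{Smolyak}, and $\dim S\le6D$. With $(\psi_l)$ an orthonormal basis of $P_D^\perp S$, define
\[
\hat f_V=\hat f_D^{\rm low}+\sum_l\Big(\frac1m\sum_{i=1}^N\chi(Z_i)\overline{\psi_l(Z_i)}\Big)\psi_l .
\]

\begin{theorem}\label{th:V}
Assume (A.1) and (A.2).
\begin{itemize}
\item[(a)] Under (A.3) with $2s+1\ge p_V$, we have $\mathrm{MISE}(\hat f_V)\le Cm^{-1+1/p_V}$ for all $m\ge1$. The constant depends on $\Lambda$ only through $(s,\beta,B)$.
\item[(b)] Under (A.4) there is $c>0$ such that, for all large $m$, every value-based estimator has $\mathrm{MISE}\ge c\,m^{-1+1/p_V}$. This holds even if $\rho$ and the laws of $Z$ and $Y$ are known.
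\end{itemize}
\end{theorem}

\section{Estimation from the event locations}
When the locations are available, the weight of each part of the window can be estimated from the events that fall in it. Let $2^n$ be the largest power of $2$ not exceeding $m^{1/(2+2\beta)}$, and put $r=2^{-n}$ and $D=r^{-\alpha}$. For each dyadic square $Q$ of side $r$, take a real orthonormal basis of the span of $1_Q,1_QZ,\ldots,1_QZ^{s-1}$ in $L^2(W)$. Let $(e_l)$ be the union of these bases, and define
\[
\hat\lambda=\sum_l\Big(\frac1m\sum_{i=1}^N\chi(Z_i)e_l(X_i)\Big)e_l,\qquad
\hat f_L=\hat f_D^{\rm low}+P_D^\perp T\hat\lambda .
\]
The low frequencies come from smoothing the covariate values. The high frequencies come from smoothing in space and then integrating over level sets. The second step is related to the idea of estimating a density by averaging known conditional densities \citep{GS}.

\begin{theorem}\label{th:L}
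Assume (A.1) and (A.2).
\begin{itemize}
\item[(a)] Under (A.3) with $2s+1\ge p_L$, we have $\mathrm{MISE}(\hat f_L)\le Cm^{-1+1/p_L}$ for all $m\ge1$. The constant depends on $\Lambda$ only through $(s,\beta,B)$.
\item[(b)] Under (A.4) there is $c>0$ such that, for all large $m$, every estimator based on $X_1,\ldots,X_N$ and the map has $\mathrm{MISE}\ge c\,m^{-1+1/p_L}$. This holds even if $\rho$ and the laws of $Z$ and $Y$ are known.
\end{itemize}
\end{theorem}

\section{The perturbed simulation model}
Model 2 of \cite{BGM} satisfies (A.4) with $\rho(z)=e^{6+4z}$, $Y=4e$ and $\alpha=\beta=1/2$. Hence $(p_K,p_V,p_L)=(4,9/2,6)$.

\begin{corollary}
Let $\lambda=\exp(6+4Z+4e)$, where $Z$ and $e$ are independent centred Gaussian fields with exponential covariance and only $Z$ is observed. As $m\to\infty$,
\[
\inf_{\hat f\ \text{value-based}}\mathrm{MISE}(\hat f)\asymp m^{-7/9},\qquad
\inf_{\hat f}\mathrm{MISE}(\hat f)\asymp m^{-5/6}.
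\]
With $K$ and $\delta$ as in Theorem \ref{th:K}, every bandwidth selector $\hat h\in(0,\delta]$ has $\mathrm{MISE}(\hat f_{\hat h})\ge c\,m^{-3/4}$ for large $m$.
\end{corollary}

Since $3/4<7/9<4/5<5/6$, no method that works only with the transformed process and the map recovers the rate $m^{-4/5}$ in this model. The estimator $\hat f_L$ exceeds that rate. It needs $s=3$, the number of derivatives that \cite{BGM} assume, and its bound holds whether or not a covariate has in fact been omitted.

\section{Conclusions}
For rough Gaussian fields, omitting an independent covariate limits the rate of estimation however smooth $\rho$ is. Kernel smoothing then loses a power of $m$ against the best use of the covariate values, and discarding the locations loses another.

Our risks average over the two fields, whereas the simulations of \cite{BGM} hold one realisation of each fixed. We do not claim the rates for every realisation. The estimators are tuned with $\alpha$ and $\beta$ and use the complete covariate map. Adaptive tuning and finite sample behaviour are not studied here.

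\begin{thebibliography}{99}
\bibitem[Baddeley et al.(2012)]{Baddeley} Baddeley, A., Chang, Y.-M., Song, Y. and Turner, R. (2012). Nonparametric estimation of the dependence of a spatial point process on spatial covariates. \emph{Stat. Interface} 5, 221--236.
\bibitem[Bahouri et al.(2011)]{BCD} Bahouri, H., Chemin, J.-Y. and Danchin, R. (2011). \emph{Fourier Analysis and Nonlinear Partial Differential Equations}. Springer.
\bibitem[Berman(1969)]{Berman} Berman, S. M. (1969). Local times and sample function properties of stationary Gaussian processes. \emph{Trans. Amer. Math. Soc.} 137, 277--299.
\bibitem[Biscio and Lavancier(2025)]{BL} Biscio, C. A. N. and Lavancier, F. (2025). Nonparametric intensity estimation of spatial point processes by random forests. arXiv:2511.09307.
\bibitem[Borrajo et al.(2017)]{BGM} Borrajo, M. I., Gonz\'alez-Manteiga, W. and Mart\'inez-Miranda, M. D. (2017). Bootstrapping kernel intensity estimation for nonhomogeneous point processes depending on spatial covariates. arXiv:1703.03213.
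\bibitem[Diggle(1985)]{Diggle} Diggle, P. (1985). A kernel method for smoothing point process data. \emph{Appl. Statist.} 34, 138--147.
\bibitem[Dolmeta and Giordano(2026)]{DG} Dolmeta, P. and Giordano, M. (2026). Increasing domain asymptotics for covariate-based nonparametric Bayesian intensity estimation with Gaussian and Besov-Laplace priors. arXiv:2605.10225.
\bibitem[Gelfand and Smith(1990)]{GS} Gelfand, A. E. and Smith, A. F. M. (1990). Sampling-based approaches to calculating marginal densities. \emph{J. Amer. Statist. Assoc.} 85, 398--409.
\bibitem[Giordano et al.(2023)]{GKR} Giordano, M., Kirichenko, A. and Rousseau, J. (2023). Nonparametric Bayesian intensity estimation for covariate-driven inhomogeneous point processes. arXiv:2312.14073.
\bibitem[Guan(2008)]{Guan} Guan, Y. (2008). On consistent nonparametric intensity estimation for inhomogeneous spatial point processes. \emph{J. Amer. Statist. Assoc.} 103, 1238--1247.
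\bibitem[Huang(2026)]{Huang} Huang, X. (2026). The spatial confounding endgame: resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.
\bibitem[McBryan and Spencer(1977)]{MS} McBryan, O. A. and Spencer, T. (1977). On the decay of correlations in SO($n$)-symmetric ferromagnets. \emph{Comm. Math. Phys.} 53, 299--302.
\bibitem[Pitt(1978)]{Pitt} Pitt, L. D. (1978). Local times for Gaussian vector fields. \emph{Indiana Univ. Math. J.} 27, 309--330.
\bibitem[Smolyak(1963)]{Smolyak} Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Dokl. Akad. Nauk SSSR} 148, 1042--1045.
\bibitem[Talagrand(1996)]{Talagrand} Talagrand, M. (1996). A new look at independence. \emph{Ann. Probab.} 24, 1--34.
\bibitem[Yang and Barron(1999)]{YB} Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27, 1564--1599.
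\bibitem[Yara and Terada(2026)]{YT} Yara, A. and Terada, Y. (2026). Nonparametric intensity estimation for covariate-driven Poisson processes using deep learning. arXiv:2611.03552.
\end{thebibliography}

\appendix
\renewcommand{\thesection}{Appendix \Alph{section} -}

\section{Tools for Gaussian covariates}
We write $\|\cdot\|$ for the $L^2$ norm on $\R$ or $W$, $H^t$ for Sobolev spaces, $\langle\xi\rangle=1+|\xi|$ and $\gamma=1/\alpha-1/2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants. The Fourier transform is $\F\psi(\xi)=\int\psi(z)e^{-i\xi z}dz$, so that $\F Ta(\xi)=\int_Wa\,e^{-i\xi Z}du$.

We use the following standard facts. On $W$ we have $E(Z(u)-Z(v))^2\asymp|u-v|^{2\alpha}$. By Kolmogorov's criterion, for a square $Q\subset W$ of side $r$ and every $q\ge1$,
\begin{equation}\label{eq:osc}
E(\osc_QZ)^q\le C_q\,r^{\alpha q}.
\end{equation}
The Cameron--Martin norm $\|\cdot\|_Z$ is equivalent to the norm of $H^{1+\alpha}(\R^2)$, so
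\begin{equation}\label{eq:CM}
\|\varphi\|_Z\lesssim\|\varphi\|_{H^1}^{1-\alpha}\|\varphi\|_{H^2}^{\alpha}.
\end{equation}
In particular, a smooth bump of height one and width $t\le2$ has norm $\lesssim t^{-\alpha}$. For any nonzero $\varphi$ of finite norm,
\begin{equation}\label{eq:split}
Z=Z'+G\varphi/\|\varphi\|_Z,\qquad G\text{ standard normal and independent of }Z'.
\end{equation}
We use the Paley--Zygmund inequality in this form. If nonnegative variables have means at least $c\sigma^2$ and second moments at most $C\sigma^4$, then any average of them exceeds $c\sigma^2/2$ with probability at least $c^2/(4C)$.

For a square $Q$, let $Q^-$ be the concentric square of half the side. We say that $a$ is an \emph{$M$-bump on $Q$} if $M^{-1}1_{Q^-}\le a\le M1_Q$. The first lemma follows the Fourier approach to local times of \cite{Berman} and uses local nondeterminism as in \cite{Pitt}.

\begin{lemma}\label{l:mom}
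Let $Q\subset W$ be a square of side $r$.
\begin{itemize}
\item[(a)] For nonrandom $a\in L^2(W)$, $E|\F Ta(\xi)|^2\lesssim\langle\xi\rangle^{-2/\alpha}\|a\|^2$.
\item[(b)] Almost surely $T1_Q$ exists and is continuous, and $E\|T1_Q\|_\infty^2\lesssim r^{4-2\alpha}$. Every $a$ supported in $Q$, random or not, satisfies $\|Ta\|^2\le\|T1_Q\|_\infty\|a\|^2$.
\item[(c)] If $a$ is a nonrandom $M$-bump on $Q$ and $|\xi|\ge r^{-\alpha}$, then
\[
E|\F Ta(\xi)|^2\gtrsim r^2|\xi|^{-2/\alpha},\qquad E|\F Ta(\xi)|^4\lesssim r^4|\xi|^{-4/\alpha},
\]
with constants depending only on $M$ and the law of $Z$.
\end{itemize}
\end{lemma}

\begin{proof}
The second moment equals $\iint a(u)\overline{a(v)}\exp\{-\frac12\xi^2E(Z(u)-Z(v))^2\}\,du\,dv$. The exponential has integral $\lesssim\langle\xi\rangle^{-2/\alpha}$ in either variable, which gives (a). Keeping only $u,v\in Q^-$ with $|u-v|\le|\xi|^{-1/\alpha}$ gives the first bound in (c).

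By (a), the root mean square of $\F T1_Q(\xi)$ is $\lesssim\min(r^2,r|\xi|^{-1/\alpha})$. Its integral over $\xi$ is $\lesssim r^{2-\alpha}$, because $\alpha<1$. Minkowski's inequality and Fourier inversion give the first part of (b). The second follows from $|\int\psi\,Ta|^2\le\|a\|^2\int|\psi|^2\,T1_Q$.

For $u_1,\ldots,u_4\in Q$ put $t=\max_i\min_{j\ne i}|u_i-u_j|$. Apply \eqref{eq:split} to a bump of radius $t$ centred at the most isolated point. This shows that $Z(u_1)-Z(u_2)+Z(u_3)-Z(u_4)$ has variance $\gtrsim t^{2\alpha}$. If $t\le x$, at least two of the six distances are at most $x$, so $\{t\le x\}\subset Q^4$ has measure $\lesssim r^4x^4$. Hence the fourth moment is $\lesssim\int_{Q^4}e^{-c\xi^2t^{2\alpha}}\lesssim r^4|\xi|^{-4/\alpha}$.
\end{proof}

For a random function $R(u,z)$ that is continuous in $z$, let $\widetilde R(u,\eta)$ be its Fourier transform in $z$. Put $R^\circ(u)=R(u,Z(u))$ and, for integers $j\ge0$,
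\[
\|R\|_{(j)}^2=\int\langle\eta\rangle^{2j}E\|\widetilde R(\cdot,\eta)\|^2d\eta\asymp\sum_{k\le j}E\iint|\partial_z^kR|^2\,du\,dz .
\]

\begin{lemma}\label{l:tail}
If $R$ is independent of $Z$, $s\ge1$ and $D\ge1$, then
\[
E\|P_D^\perp TR^\circ\|^2\lesssim D^{-2\gamma}\|R\|_{(1)}^2+D^{-2s}\|R\|_{(s)}^2 .
\]
\end{lemma}

\begin{proof}
Put $w(\eta)=(E\|\widetilde R(\cdot,\eta)\|^2)^{1/2}$ and $\kappa(\xi)=\langle\xi\rangle^{-1/\alpha}$, which is integrable. By Fourier inversion and Lemma \ref{l:mom}(a), the root mean square of $\F TR^\circ(\xi)$ is $\lesssim(w*\kappa)(\xi)$. If $|\xi|>D$, then $|\eta|$ or $|\xi-\eta|$ exceeds $D/2$. Young's inequality therefore bounds the norm of $w*\kappa$ on $\{|\xi|>D\}$ by
\[
\|w\|_{L^1}\|\kappa1_{|\cdot|>D/2}\|+\|\kappa\|_{L^1}\|w1_{|\cdot|>D/2}\|\lesssim D^{-\gamma}\|R\|_{(1)}+D^{-s}\|R\|_{(s)}.\qedhere
\]
\end{proof}

Say that a functional $F$ of $Z|_Q$ has \emph{charge} $\nu$ if $F(Z+x)=e^{i\nu x}F(Z)$ for every real constant $x$. The next argument is in the spirit of the spin-wave bounds of \cite{MS}.

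\begin{lemma}\label{l:phase}
Let $Q,Q'\subset W$ be cells of a square grid. If $F$ and $F'$ are bounded functionals of $Z|_Q$ and $Z|_{Q'}$ with the same charge $\nu$, then
\[
|E\,F\overline{F'}|\le\exp\{-c\nu^2\dist(Q,Q')^{2\alpha}\}\,E|FF'| .
\]
\end{lemma}

\begin{proof}
We may assume $t=\dist(Q,Q')>0$. Then $t$ is at least the side of the cells. Mollifying the indicator of the $t/2$-neighbourhood of $Q$ gives a function $\varphi$ that equals one on $Q$ and zero on $Q'$, with $\|\varphi\|_Z\lesssim t^{-\alpha}$ by \eqref{eq:CM}. By \eqref{eq:split}, $(F\overline{F'})(Z)=e^{i\nu G/\|\varphi\|_Z}(F\overline{F'})(Z')$. Now integrate over $G$.
\end{proof}

The last two lemmas serve the lower bounds. The first finds a linear model with random signs inside the log-Gaussian one.

\begin{lemma}\label{l:signs}
Under (A.4) there are constants $c,M>0$ with the following property. Take any $n\ge1$ squares of side $r$ in $W$ with disjoint interiors. On a suitable probability space there is a $\sigma$-field $\mathcal H$, with $(\mathcal H,Y)$ independent of $Z$, such that
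\[
e^Y=a_0+r^\beta\sum_{Q\in\mathcal Q}\tau_Qa_Q\quad\text{on }W.
\]
Here the subfamily $\mathcal Q$ and the functions $a_0,a_Q$ are $\mathcal H$-measurable, and given $\mathcal H$ the $\tau_Q$ are independent uniform signs. On an event $\mathcal B\in\mathcal H$ with $\PP(\mathcal B)\ge c$, we have $|\mathcal Q|\ge cn$, each $a_Q$ is an $M$-bump on $Q$, and $M^{-1}\le e^Y\le M$ on $W$ for all choices of signs.
\end{lemma}

\begin{proof}
Let $\phi_Q$ be rescaled copies of one smooth function, with $1_{Q^-}\le\phi_Q\le1_Q$. By \eqref{eq:CM} for $Y$, we have $\|\sum x_Q\phi_Q\|_Y^2\lesssim r^{-2\beta}\sum x_Q^2$. By duality, $r^{2\beta}\sum\ell(\phi_Q)^2\lesssim\Var\ell(Y)$ for every finite linear combination $\ell$ of point evaluations. So, for a fixed small $c_0$, we may write
\[
Y=Y'+c_0r^\beta\sum_QG_Q\phi_Q,
\]
where the Gaussian field $Y'$ and the standard normal variables $G_Q$ are independent.

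Let $\mathcal Q=\{Q:1\le|G_Q|\le2\}$ and $\tau_Q=\operatorname{sign}G_Q$. Let $\mathcal H$ be generated by $Y'$, all the $|G_Q|$, and the signs outside $\mathcal Q$. The representation holds with $a_Q=r^{-\beta}e^{Y'}\sinh(c_0r^\beta|G_Q|\phi_Q)$.

Let $Y_0$ be $Y$ with the terms indexed by $\mathcal Q$ removed. It is $\mathcal H$-measurable, it equals $Y'$ on the squares in $\mathcal Q$, and $|Y-Y_0|\le2c_0$. With $\pi_0=\PP(1\le|G_Q|\le2)$ we have $\PP(|\mathcal Q|\ge\pi_0n/2)\ge\pi_0/2$. For a large fixed $L$ we also have $\PP(\sup_W|Y_0|>L)\le\pi_0/4$. Take $\mathcal B=\{|\mathcal Q|\ge\pi_0n/2,\ \sup_W|Y_0|\le L\}$.
\end{proof}

The set $\{u:g(Z(u))=0\}$ has area $\int_{\{g=0\}}g=0$. By Fubini's theorem we can fix an interior point $u_0$ of $W$ such that $z_0=Z(u_0)$ satisfies $g(z_0)>0$ almost surely. Let $W_0\subset W$ be the square of side $r_0$ centred at $u_0$. For $\delta\le1/8$ put $J=[z_0-\delta,z_0+\delta]$ and
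\[
\mathcal G=\big\{g\ge\delta\text{ on }[z_0-4\delta,z_0+4\delta],\quad\|g\|_\infty\le1/\delta,\quad\osc_{W_0}Z\le\delta,\quad|z_0|\le1/2\big\}.
\]
On $\mathcal G$ we have $Z(W_0)\subset J$ and $[z_0-4\delta,z_0+4\delta]\subset I$. On $\mathcal B\cap\mathcal G$, both $f$ and $g$ lie between positive constants on the latter interval. Call an event determined by $Z|_W$ \emph{invariant} if it is unchanged when a constant is added to $Z$.

\begin{lemma}\label{l:local}
For every $p>0$ there are $p',\delta_0>0$ such that the following holds. If $\delta\le\delta_0$ and $r_0$ is small enough, depending on $p$ and $\delta$, then every invariant event $\mathcal A$ with $\PP(\mathcal A)\ge p$ satisfies $\PP(\mathcal A\cap\mathcal G)\ge p'$.
\end{lemma}

\begin{proof}
The first three conditions in $\mathcal G$ are invariant. By continuity of $g$ and $Z$, they hold with probability at least $1-p/2$ when first $\delta$ and then $r_0$ are small. Their intersection $\mathcal A'$ with $\mathcal A$ has probability at least $p/2$. Taking $\varphi=1$ on $W$ in \eqref{eq:split} gives $Z=Z'+\sigma_0G$ on $W$, and $\mathcal A'$ depends only on $Z'$. Choose $L$ with $\PP(|Z'(u_0)|>L)\le p/4$. Then $p'=(p/4)\inf_{|x|\le L}\PP(|x+\sigma_0G|\le1/2)$ works.
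\end{proof}

\section{Proof of Theorem \ref{th:K}}
Put $D=m^{\alpha/2}$, so that $D^{-2\gamma}=D/m=m^{-1+1/p_K}$. Let $\tilde g=\chi g/\rho$. Lemma \ref{l:mom}(a), and Lemma \ref{l:tail} with $s\ge\gamma$, give for all $t\ge1$
\begin{equation}\label{eq:tails}
E\|P_t^\perp g\|^2+E\|P_t^\perp\tilde g\|^2+E\|P_t^\perp(\chi f)\|^2\lesssim t^{-2\gamma}.
\end{equation}
In particular $g$ and $\chi f$ belong almost surely to $H^{\gamma'}(\R)$ for every $\gamma'<\gamma$.

Let $\zeta$ and $\zeta_1$ be translates by $z_0$ of fixed smooth functions with values in $[0,1]$. We take $\zeta=1$ on $J$, with support in $|z-z_0|\le2\delta$, and $\zeta_1=1$ on $|z-z_0|\le3\delta$, with support in $|z-z_0|\le4\delta$.

\medskip\noindent\emph{Step 1: $\bar\rho$ is rough.} Apply Lemma \ref{l:signs} to the single square $W_0$ and condition on $\mathcal H$. On $\mathcal B$ we have $e^Y=a_0+\tau r_0^\beta a$, with $a$ an $M$-bump on $W_0$. By Lemma \ref{l:mom}(c) and the Paley--Zygmund inequality over $\xi\in[3D,4D]$, the invariant event
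\[
\mathcal A=\{\|P_{3D}^\perp Ta\|\ge c\,r_0D^{-\gamma}\}
\]
has probability at least $p$ for large $m$. Here $c$ and $p$ do not depend on $r_0$. Fix $\delta\le\delta_0$ as in Lemma \ref{l:local}, so that $\PP(\mathcal A\cap\mathcal G)\ge p'$ for small $r_0$. By \eqref{eq:tails}, Lemma \ref{l:mom}(b) and Markov's inequality, on a subevent of probability at least $p'/2$ we also have
\[
\|P_D^\perp\tilde g\|\le CD^{-\gamma},\qquad\|Ta\|_\infty\le Cr_0^{2-\alpha},
\]
with $C$ independent of $r_0$.

On this subevent put $v=\rho\,Ta/g$, which is supported in $J$, so that $Ta=v\tilde g$. Write $v=v_1+v_2$, where $v_1$ is obtained from a smooth Fourier multiplier with values in $[0,1]$, equal to one on $[-D,D]$ and zero outside $[-2D,2D]$. Taking this multiplier to be a dilate of a fixed function gives $\|v_1\|_\infty\lesssim\|v\|_\infty$. Also $\|v_2\|\le\|P_D^\perp v\|$ and $P_{3D}^\perp(v_1P_D\tilde g)=0$. Therefore
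\[
c\,r_0D^{-\gamma}\le\|v_1\|_\infty\|P_D^\perp\tilde g\|+\|\tilde g\|_\infty\|v_2\|
\le C\delta^{-1}\big(r_0^{2-\alpha}D^{-\gamma}+\|P_D^\perp v\|\big).
\]
Since $2-\alpha>1$, we can fix $r_0$ so small that $\|P_D^\perp v\|\gtrsim D^{-\gamma}$. The two values of $\zeta\bar\rho$ for $\tau=\pm1$ differ by $2r_0^\beta v$, so at least one of them satisfies
\begin{equation}\label{eq:rough}
\|P_D^\perp(\zeta\bar\rho)\|\gtrsim D^{-\gamma}.
\end{equation}
Thus $\mathcal B$, $\mathcal G$ and \eqref{eq:rough} hold together with probability bounded away from zero. Steps 2 and 3 take place on this event.

\medskip\noindent\emph{Step 2: passing to frequencies.} Let $\mu$ be the measure with mass $1/(mg(Z_i))$ at each $Z_i$. Since $\zeta$ is supported in $I_\delta$,
\[
\mathrm{ISE}_\delta(h)\ge\delta^2\|\zeta\,(K_h*\mu)-\zeta\bar\rho\|^2 .
\]
The function $k=\F K$ is real. As $K$ and $zK(z)$ have bounded variation, $|k(x)|+|k'(x)|\lesssim\langle x\rangle^{-1}$. It follows that $|k(h\eta)-k(h\xi)|\lesssim|\xi-\eta|/|\xi|$, uniformly in $h$.

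Write $\F(\zeta\mu)=b+\epsilon$, with $b=\F(\zeta\bar\rho)$. Given the fields, $\epsilon(\xi)$ is centred and has mean square $\lesssim1/m$. For $h\le\delta$ we have $\zeta(K_h*\mu)=\zeta(K_h*(\zeta_1\mu))$, and so
\begin{equation}\label{eq:diag}
\F\big(\zeta(K_h*\mu)-\zeta\bar\rho\big)(\xi)=k(h\xi)\{b(\xi)+\epsilon(\xi)\}-b(\xi)+\mathrm{rem}_h(\xi),
\end{equation}
where
\[
\sup_{h\le\delta}|\mathrm{rem}_h(\xi)|\lesssim|\xi|^{-1}\big(|\F\zeta'|*|\F(\zeta_1\mu)|\big)(\xi).
\]
For every fixed $c'>0$, this bound has norm $o_P(D^{-\gamma})$ on $\{|\xi|>c'D\}$. To see this, split $\zeta_1\mu$ into its conditional mean $\zeta_1\bar\rho$ and a centred part. The centred part contributes a mean square $O(1/(mD))$. For the mean, take $\max(1/2,\gamma-1)<\gamma'<\gamma$. The space $H^{\gamma'}(\R)$ is an algebra and is stable under composition with smooth functions vanishing at zero \citep[Section 2.8]{BCD}. Hence it contains $\zeta_1\bar\rho=\zeta_1\chi f/g$. Convolution with the rapidly decreasing function $|\F\zeta'|$ preserves $L^2(\langle\xi\rangle^{2\gamma'}d\xi)$, so the mean contributes a norm $O_P(D^{-1-\gamma'})$.

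\medskip\noindent\emph{Step 3: two ranges of bandwidths.} Condition on the fields, and let $L$ be a large constant.

Suppose $h\le L/D$. Then $k(h\xi)\ge1/2$ on $[D',2D']$, where $D'=c_KD/L$ and $c_K$ depends only on $K$. Write $b=|b|e^{i\theta}$. As $k$ is real, the main term of \eqref{eq:diag} has modulus at least $\frac12|\mathrm{Im}(e^{-i\theta}\epsilon)|$ on this interval. This imaginary part does not involve $h$. It is a centred Poisson integral with fourth moment $\lesssim m^{-2}$ and, for large $m$, variance
\[
\frac1m\int\sin^2(\xi z+\theta(\xi))\,\frac{\zeta(z)^2f(z)}{g(z)^2}\,dz\gtrsim\frac1m .
\]
By the Paley--Zygmund inequality, its squared norm on $[D',2D']$ is $\gtrsim D'/m$ with probability at least $p_2>0$, where $p_2$ does not depend on $L$.

Suppose $h>L/D$. Then $|k(h\xi)|\le CD/(L|\xi|)$. On $\{|\xi|>D\}$ the main term of \eqref{eq:diag} has norm at least
\[
(1-C/L)\,\|b1_{|\xi|>D}\|-(C/L)\,\|(D/\xi)\,\epsilon1_{|\xi|>D}\| .
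\]
The first norm is $\gtrsim D^{-\gamma}$ by \eqref{eq:rough}. The second has mean square $\lesssim D/m=D^{-2\gamma}$. For $L$ large enough, the difference is $\gtrsim D^{-\gamma}$ with probability at least $1-p_2/2$.

Both conclusions hold together with conditional probability at least $p_2/2$. With Step 2, this proves the lower bound.

\medskip\noindent\emph{Step 4: attainment for $\alpha=1/2$.} Here $\gamma=3/2$. Given the fields, the integrated variance on $I_\delta$ is $O(1/(mh))$. Write $\Delta_y\psi(z)=\psi(z-y)-\psi(z)$. For $z\in I_\delta$ and $|y|\le\delta$,
\[
g(z)\Delta_y\bar\rho(z)=\{\Delta_yf(z)-\bar\rho(z)\Delta_yg(z)\}\Big\{1-\frac{\Delta_yg(z)}{g(z-y)}\Big\}.
\]
The functions $\chi f$ and $g$ lie in $H^{5/4}$, so their derivatives lie in $L^4$. Also $\bar\rho$ is bounded. Integrating against $K_h(y)$ shows that the bias is
\[
(K_h*f-f)-\bar\rho\,(K_h*g-g)
\]
plus a term of norm $O_P(h^2)$ on $I_\delta$. Since $|1-k(x)|\lesssim\min(1,x^2)$, a dyadic summation of \eqref{eq:tails} shows that the displayed expression has norm $O_P(h^{3/2})$ there. Taking $h=m^{-1/4}$ finishes the proof.\qed

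\section{Proof of Theorem \ref{th:V}}
Let $A_k$ be the operator that averages in $u$ over the dyadic squares of side $2^{-k}$, with $A_{-1}=0$. Let $\chi_1$ be smooth, equal to one on $[-2,2]$ and supported in $[-3,3]$. By (A.3) and Jensen's inequality,
\begin{equation}\label{eq:approx}
\|\chi_1\Lambda\|_{(s)}\lesssim1,\qquad\|\chi_1(1-A_k)\Lambda\|_{(s)}\lesssim2^{-k\beta}.
\end{equation}
The same bounds hold with $\chi$ in place of $\chi_1$. Put $\Lambda^*=\sup_{u\in W,|z|\le3}\Lambda(u,z)$.

\subsection*{Part (a)}
Given the fields, the integrated variance of $\hat f^{\rm low}_D$ is at most $D\Lambda^*/(\pi m)$. That of the remaining sum is at most $6D\Lambda^*\|g\|_\infty/m$. Both have expectation $\lesssim D/m$. The conditional mean of $\hat f_V$ differs from $\chi f$, in norm, by the distance from $P_D^\perp(\chi f)$ to $P_D^\perp S$.

For $0\le k\le n$, expand $\chi_1(A_k-A_{k-1})\Lambda$ in a Fourier series in $z\in[-\pi,\pi]$. Let $R_k$ be $\chi$ times the part with $|j|>2^{n-k}$. By \eqref{eq:approx} and $s\ge2$,
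\[
\|R_k\|_{(1)}\lesssim2^{-k\beta}2^{-(n-k)},\qquad\|R_k\|_{(s)}\lesssim2^{-k\beta}.
\]
Put $R=\chi(1-A_n)\Lambda+\sum_{k=0}^nR_k$. As $0<\beta<1$, we get $\|R\|_{(1)}\lesssim2^{-n\beta}=D^{-\beta/2}$ and $\|R\|_{(s)}\lesssim1$.

The function $\chi\Lambda-R$ is a linear combination of the products $\chi(z)e^{ijz}1_Q(u)$ with the indices that define $S$. Hence $\chi f-TR^\circ\in S$. Lemma \ref{l:tail} now gives
\[
\mathrm{MISE}(\hat f_V)\lesssim\frac Dm+D^{1-2/\alpha-\beta}+D^{-2s}\lesssim m^{-1+1/p_V}.
\]

\subsection*{Part (b)}
We show that small balls carry little probability under the law of $f$, and that the data contain too little information to find the right ball.

\medskip\noindent\emph{Step 1: a random matrix.} Divide $W_0$ into $n$ equal squares of side $r=r_0/\sqrt n$, where $n$ is now a large perfect square. Apply Lemma \ref{l:signs}, condition on $\mathcal H$, and suppose that $\mathcal B$ occurs. Define
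\[
\Xi_{jQ}=\F Ta_Q(j)\quad(n<j\le2n,\ Q\in\mathcal Q),\qquad\Gamma=\mathrm{Re}(\Xi^*\Xi),\qquad\sigma^2=r^2n^{-2/\alpha}.
\]
The matrix $\Gamma$ is real and positive semidefinite. It does not change when a constant is added to $Z$.

For large $n$ we have $n\ge r^{-\alpha}$. Lemma \ref{l:mom}(c) and the Paley--Zygmund inequality then give $\tr\Gamma\ge c_1n^2\sigma^2$ with probability at least $2p$, where $p$ does not depend on $r_0$. Fix $\delta$ and $r_0$ by Lemma \ref{l:local} for this $p$. From now on constants may depend on them, but not on $n$ or $m$.

The product $\Xi_{jQ}\overline{\Xi_{kQ}}$ has charge $k-j$ and mean square $\lesssim\sigma^4$. By Lemma \ref{l:phase},
\begin{align*}
E\tr\Gamma^2&\le\sum_{j,k}E\Big|\sum_Q\Xi_{jQ}\overline{\Xi_{kQ}}\Big|^2
\lesssim\sigma^4\sum_{Q,Q'}\sum_{j,k}e^{-c(j-k)^2\dist(Q,Q')^{2\alpha}}\\
&\lesssim\sigma^4\,n\sum_{Q,Q'}\min\{n,\dist(Q,Q')^{-\alpha}\}\lesssim n^3\sigma^4 .
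\end{align*}
For the last step, each $Q$ touches at most nine squares, itself included, and the sum of $\dist(Q,Q')^{-\alpha}$ over the others is $\lesssim r^{-\alpha}n^{1-\alpha/2}\lesssim n$. By Markov's inequality, the invariant event
\[
\mathcal A=\{\tr\Gamma\ge c_1n^2\sigma^2,\ \tr\Gamma^2\le Cn^3\sigma^4\}
\]
has conditional probability at least $p$. So $\mathcal E=\mathcal B\cap\mathcal A\cap\mathcal G$ has unconditional probability at least some $p_1>0$ that does not depend on $n$.

\medskip\noindent\emph{Step 2: small balls.} Condition on $(\mathcal H,Z)$ and suppose that $\mathcal E$ occurs. Then $f=f_\tau$ is determined by the signs.

Let $d$ be the number of eigenvalues of $\Gamma$ that are at least $c_1n\sigma^2/2$. Since $\Gamma$ has at most $n$ rows, these eigenvalues sum to at least $c_1n^2\sigma^2/2$. The Cauchy--Schwarz inequality and the bound on $\tr\Gamma^2$ give $d\gtrsim n$. Let $U$ be the orthogonal projection onto the corresponding eigenvectors. The $Ta_Q$ are supported in $J\subset I$, where $\rho$ is bounded below. Bessel's inequality on $[-\pi,\pi]$ gives
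\begin{equation}\label{eq:sep}
\|f_\tau-f_{\tau'}\|_{L^2(I)}^2\gtrsim r^{2\beta}|\Xi(\tau-\tau')|^2\gtrsim r^{2\beta}n\sigma^2|U(\tau-\tau')|^2\asymp n^{-p_V}|U(\tau-\tau')|^2 .
\end{equation}

A convex $1$-Lipschitz function of independent signs differs from its median by more than $t$ with probability at most $4e^{-t^2/16}$ \citep[Theorem 6.6]{Talagrand}. For fixed $\tau'$ this applies to $\tau\mapsto|U(\tau-\tau')|$, whose mean square is at least $d$. Its median is therefore at least $\sqrt d-C$. For large $n$, it is at most $\sqrt d/2$ with probability at most $e^{-c_2n}$.

Put $\varepsilon^2=c_3n^{1-p_V}$ with $c_3$ small. By \eqref{eq:sep}, if $f_\tau$ and $f_{\tau'}$ lie in the same $L^2(I)$ ball of radius $\varepsilon$, then $|U(\tau-\tau')|\le\sqrt d/2$. So every such ball contains $f_\tau$ with probability at most $e^{-c_2n}$.

Let $\mathcal I$ be the mutual information between $\tau$ and the transformed process, for the given $(\mathcal H,Z)$. Apply the data processing inequality to the event $\{\|\hat f-f_\tau\|_{L^2(I)}\le\varepsilon\}$, under the joint law and under the product of the marginals. This gives Fano's inequality in the form
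\begin{equation}\label{eq:fano}
\PP\big(\|\hat f-f\|_{L^2(I)}\le\varepsilon\mid\mathcal H,Z\big)\le\frac{\mathcal I+\log2}{c_2n}\quad\text{on }\mathcal E,
\end{equation}
for every value-based $\hat f$.

\medskip\noindent\emph{Step 3: the information.} We bound $\mathcal I$ by a cumulative estimation risk, using the connection between the two exploited by \cite{YB}. The transformed process can be produced by superposing and thinning $\lceil m\rceil$ independent Poisson processes of intensity $f$. It suffices to bound the information in these copies.

Let $\hat f_{V,k}$ be the estimator of part (a) computed from the first $k$ copies, with $\hat f_{V,0}=0$. On $\mathcal E$, the function $f$ does not depend on $\tau$ outside $J$, and $f\ge c_4>0$ on $J$. Put $q_k=\max(\mathrm{Re}\,\hat f_{V,k},c_4)$ on $J$ and $q_k=f$ elsewhere. Consider the law under which copy $k+1$, given the earlier ones, is Poisson with intensity $q_k$. This law does not depend on $\tau$. Hence $\mathcal I$ is at most the average Kullback--Leibler divergence of the true law from it.

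The divergence between Poisson laws with intensities $f$ and $q$ is $\int\{f\log(f/q)-f+q\}\le\int(f-q)^2/q$. The chain rule and part (a), which applies under (A.4), give
\[
E[\mathcal I\,1_{\mathcal E}]\le c_4^{-1}\sum_{k<\lceil m\rceil}E\|\hat f_{V,k}-f\|_{L^2(I)}^2
\lesssim1+\sum_{1\le k<\lceil m\rceil}k^{-1+1/p_V}\lesssim m^{1/p_V}.
\]
With \eqref{eq:fano} we obtain
\[
\PP\big(\|\hat f-f\|_{L^2(I)}>\varepsilon\big)\ge p_1-Cm^{1/p_V}/n .
\]
Take $n$ to be the smallest perfect square above $2Cm^{1/p_V}/p_1$. Then $\mathrm{MISE}(\hat f)\ge p_1\varepsilon^2/2\gtrsim m^{-1+1/p_V}$.\qed

\section{Proof of Theorem \ref{th:L}}
We keep the notation $A_k$ and $\Lambda^*$ of Appendix C, and take $r=2^{-n}$ and $D=r^{-\alpha}$ as in Section 5. Then
\[
D/m\asymp r^{2+2\beta-\alpha}=D^{1-p_L}\asymp m^{-1+1/p_L}.
\]

\subsection*{Part (a)}
\emph{Variance.} As before, $\hat f_D^{\rm low}$ contributes $O(D/m)$. Given the fields, the covariance matrix of the coefficients of $\hat\lambda$ is at most $\Lambda^*/m$ times the identity. By Lemma \ref{l:mom}(b), the integrated variance of $T\hat\lambda$ is at most
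\[
\frac{\Lambda^*}m\sum_l\|Te_l\|^2\le\frac{s\Lambda^*}m\sum_Q\|T1_Q\|_\infty .
\]
Its expectation is $\lesssim r^{-2}r^{2-\alpha}/m=D/m$.

\medskip\noindent\emph{Bias.} Let $\Pi$ be the orthogonal projection onto the span of the $e_l$. The conditional mean of $\chi f-\hat f_L$ is $P_D^\perp T(1-\Pi)(\chi\Lambda)^\circ$.

Write $\chi\Lambda=\Lambda_1+\Lambda_2$, where $\Lambda_1$ is obtained by applying in $z$ the Fourier multiplier $\chi(4\eta/D)$. This multiplier equals one near zero and vanishes for $|\eta|>D/2$. Its kernel has integral one and vanishing higher moments, so $\sup|\Lambda_2|\lesssim D^{-s}\sup|\partial_z^s(\chi\Lambda)|$. By Lemma \ref{l:mom}(b) and independence,
\[
E\|T(1-\Pi)\Lambda_2^\circ\|^2\le E\|g\|_\infty\;E\sup|\Lambda_2|^2\lesssim D^{-2s}\le D^{1-p_L}.
\]

To treat $\Lambda_1$, fix a nonrandom $a\in L^2(W)$ and $|\eta|\le D/2$, and put $v=(1-\Pi)(ae^{i\eta Z})$. We claim that
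\begin{equation}\label{eq:mode}
E\|P_D^\perp Tv\|^2\lesssim r^{2-\alpha}\big\{\|a-A_na\|^2+(|\eta|/D)^{2s}\|a\|^2\big\}.
\end{equation}
The span of $1,Z,\ldots,Z^{s-1}$ on a cell $Q$ is unchanged when a constant is added to $Z$. Hence $F_Q(\xi)=\int_Qv\,e^{-i\xi Z}du$ is a bounded functional of $Z|_Q$ with charge $\eta-\xi$. For $|\xi|>D$ this charge has modulus at least $r^{-\alpha}/2$. Since $\sum_{Q'}\exp\{-c(\dist(Q,Q')/r)^{2\alpha}\}\lesssim1$, Lemma \ref{l:phase} gives
\[
E\Big|\sum_QF_Q(\xi)\Big|^2\lesssim\sum_QE|F_Q(\xi)|^2,\qquad|\xi|>D .
\]
Integrate in $\xi$, and use Plancherel's theorem and Lemma \ref{l:mom}(b):
\[
E\|P_D^\perp Tv\|^2\lesssim\sum_QE\big[\|T1_Q\|_\infty\|v1_Q\|^2\big].
\]
On $Q$, approximate $a$ by its mean, and $e^{i\eta Z}$ by its Taylor polynomial of degree $s-1$ about one value of $Z|_Q$. This shows that
\[
\|v1_Q\|\le\|(a-A_na)1_Q\|+(|\eta|\osc_QZ)^s\|a1_Q\| .
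\]
The Cauchy--Schwarz inequality, Lemma \ref{l:mom}(b) and \eqref{eq:osc} now prove \eqref{eq:mode}.

We have $\Lambda_1^\circ=(2\pi)^{-1}\int_{|\eta|\le D/2}\widetilde\Lambda_1(\cdot,\eta)e^{i\eta Z}d\eta$. Apply \eqref{eq:mode} conditionally on $\Lambda$, followed by the Minkowski and Cauchy--Schwarz inequalities in $\eta$. With \eqref{eq:approx} this gives
\begin{align*}
\big(E\|P_D^\perp T(1-\Pi)\Lambda_1^\circ\|^2\big)^{1/2}
&\lesssim r^{1-\alpha/2}\big\{\|\chi(1-A_n)\Lambda\|_{(1)}+D^{1/2-s}\|\chi\Lambda\|_{(s)}\big\}\\
&\lesssim r^{1-\alpha/2}\,(r^\beta+D^{1/2-s}).
\end{align*}
The condition $2s+1\ge p_L$ implies $s-1/2\ge\beta/\alpha$, so $D^{1/2-s}\le r^\beta$. The mean squared bias is thus $\lesssim r^{2+2\beta-\alpha}$, as required.

\subsection*{Part (b)}
Apply Lemma \ref{l:signs} to all $r^{-2}$ dyadic squares of side $r$, and reveal $\mathcal H$ to the estimator. Work on $\mathcal B$. Given $(\mathcal H,Z)$, the sign $\tau_Q$ affects only the events in $Q$, so the signs remain independent given the pattern $X$. The posterior mean minimises the risk, and therefore
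\[
\mathrm{MISE}(\hat f)\ge r^{2\beta}\,E\Big[1_{\mathcal B}\sum_{Q\in\mathcal Q}\Var(\tau_Q\mid X,Z,\mathcal H)\,\|\rho\,Ta_Q\|_{L^2(I)}^2\Big].
\]
By \eqref{eq:osc} and stationarity, for a large constant $C$ and small $r$, the event $\{Z(Q)\subset I,\ \osc_QZ\le Cr^\alpha\}$ has probability bounded away from zero. It is independent of $\mathcal H$. On this event the Cauchy--Schwarz inequality gives
\[
\|\rho\,Ta_Q\|_{L^2(I)}^2\gtrsim\frac{(\int a_Q)^2}{\osc_QZ}\gtrsim r^{4-\alpha}.
\]
On the same event, let $m\lambda_\pm$ be the intensities on $Q$ for $\tau_Q=\pm1$, and let $p_\pm$ be the densities of the two Poisson laws. Their Hellinger affinity is
\[
\int\sqrt{p_+p_-}=\exp\Big\{-\frac m2\int_Q\big(\sqrt{\lambda_+}-\sqrt{\lambda_-}\big)^2\Big\}\ge\exp(-Cmr^{2+2\beta})\gtrsim1 .
\]
The expected posterior variance of $\tau_Q$ is $\int2p_+p_-/(p_++p_-)$. By the Cauchy--Schwarz inequality, this is at least the squared affinity. Since $|\mathcal Q|\gtrsim r^{-2}$ on $\mathcal B$, we conclude that
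\[
\mathrm{MISE}(\hat f)\gtrsim r^{2\beta}\,r^{-2}\,r^{4-\alpha}\asymp m^{-1+1/p_L}.
\]
This completes the proof.\qed

\end{document}
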